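# Sharp Stability Bounds for Particle Forward Smoothing in Changepoint Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online Expectation-Maximization (EM) for changepoint models relies on a particle estimate of a smoothed additive functional. For unbounded segment durations, Yıldırım, Singh and Doucet bounded the asymptotic variance of this estimate at time $n$ by $\mathcal O(n\log^2n)$ under four hypotheses. We obtain the optimal order $\mathcal O(n)$ while dropping three of them. We then remove all quantitative assumptions on the likelihood. If changepoints occur at a rate bounded away from zero and the data come from the model, the mean absolute error with $N$ particles is
$$\mathcal O\Big(\sqrt{n\log^3(n\wedge N)/N}+n\log^3N/N\Big),$$
uniformly in $n$, in $N$ and over all positive likelihoods. The logarithmic factor in the first term is sharp. It disappears under a moment condition, which we verify for the normal-inverse gamma model used in DNA segmentation.

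## 1 Introduction

Suppose that a data stream $y_1,y_2,\ldots$ is cut at unobserved times into segments, each produced independently by one of $R$ generative models. The E-step of the EM algorithm for such a changepoint model requires posterior expectations of sums along the hidden path. Computing them exactly up to time $n$ costs of order $n^2$ operations, because every past time is a candidate for the latest changepoint (Fearnhead and Liu, 2007). Yıldırım et al. (2013) replaced the exact calculation by sequential Monte Carlo (SMC) forward smoothing, which costs $\mathcal O(nN)$ with $N$ particles.

Their main theoretical result, Proposition 1, concerns the variance in the central limit theorem as $N\to\infty$. They bound it by $\mathcal O(n)$ when durations are bounded and by $\mathcal O(n\log^2n)$ when they are not. Three questions remain. The first is whether the logarithm is needed. The second is what happens when the predictive densities are not bounded above and below, as in the Gaussian model of their experiments. The third is what happens for finite $N$. The exact filter has at most $Rn$ atoms, so particles are useful only when $N$ is much smaller than $n$, and a limit in $N$ at fixed $n$ does not describe this regime.

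We address all three questions. Theorem 1 removes the logarithm under weaker hypotheses. Theorem 2, our main result, is a bound for all $n$ and $N$ whose constant does not depend on the likelihood. Theorem 3 shows that in this generality the worst-case asymptotic variance has order exactly $n\log^3n$.

For general state-space models, linear variance growth and finite-$N$ bounds for backward smoothers are known under two-sided mixing conditions (Del Moral et al., 2010a,b; Dubarry and Le Corff, 2013; Olsson and Westerborn, 2017; Dau and Chopin, 2023). These conditions fail for an unbounded age process. Jasra (2015) obtained a linear asymptotic variance under drift and local mixing conditions. Del Moral and Gerber (2026) and Del Moral et al. (2026) prove long-horizon bounds for particle filters on non-compact spaces, under conditions on the potential functions. We know of no earlier bound for additive smoothing in changepoint models that is uniform over likelihoods.

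Our proofs borrow several ideas. Inserting a reference path into a particle system is the conditional SMC construction of Andrieu et al. (2010). The contraction of expected relative entropy along a filter is due to Boyen and Koller (1998). Lemma 2 is a variant of the importance sampling estimates of Agapiou et al. (2017), with weights truncated as in Chatterjee and Diaconis (2018). Telescoping over sampling steps is standard (Del Moral, 2004). What we add is a local change of measure that starts at a true changepoint. Over a window of length $\mathcal O(\log N)$, it lets us treat the particle smoother as an exact posterior, whatever errors the algorithm made earlier.

Section 2 defines the model and Section 3 the estimator. Section 4 states the upper bounds, Section 5 gives examples and lower bounds, and Section 6 discusses limitations. The main proofs are in the Appendix.

## 2 The changepoint model

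We use the model of Yıldırım et al. (2013) at a fixed parameter value. The hidden Markov chain is $W_k=(X_k,Z_k)$. Here $X_k=(d_k,m_k)$ records the age $d_k\ge1$ and the label $m_k\in\{1,\ldots,R\}$ of the current segment. The law $\mu$ of $X_1$ is carried by $\{d=1\}$, and the transitions of $X$ are
$$p\big((d+1,m)\mid(d,m)\big)=1-\lambda_m(d),\qquad p\big((1,m')\mid(d,m)\big)=\lambda_m(d)P(m,m'),$$
where $P$ is a stochastic matrix. If $d_k=1$, then $Z_k$ is drawn afresh from $\pi_{m_k}$. Otherwise it is drawn from a Markov kernel $f_{m_k}(Z_{k-1},\cdot)$. Given the hidden chain, the observations $Y_k$ are independent with densities $g_{m_k}(\cdot\mid Z_k)$. All spaces are standard Borel. We assume throughout that $g_m>0$, so that the particle weights cannot all vanish.

For a string $u$ of observations, let $\pi_m^u$ be the predictive law of the next value of $Z$ in a segment with label $m$ that has so far produced $u$. For the empty string this is $\pi_m$. For $x=(d,m)$ with $d\le k$, the potential is
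$$G_k(x)=\int g_m(y_k\mid z)\,\pi_m^{y_{k-d+1:k-1}}(dz).$$
For almost every data sequence all the potentials lie in $(0,\infty)$, and we consider only such sequences.

**Example 1** (Fearnhead and Vasileiou, 2009). *Let $\lambda_m(d)=\lambda_m$. Within a segment with label $m$, the observations are independent $\mathcal N(z_1,z_2)$ variables. The pair $(z_1,z_2)$ is drawn once per segment, with $1/z_2\sim\mathrm{Gamma}(\alpha,\beta)$ and $z_1\mid z_2\sim\mathcal N(\xi_m,z_2/\kappa_m)$.*

This is the model in the experiments of Yıldırım et al. (2013). For data drawn from it, $\inf_kG_k((1,m))=0$ almost surely, so their Proposition 1 does not apply.

## 3 SMC forward smoothing

Let $\mathbb Q_n$ be the law of $X_{1:n}$ given $y_{1:n-1}$:
$$\mathbb Q_n(x_{1:n})\propto\mu(x_1)\prod_{k=1}^{n-1}G_k(x_k)p(x_{k+1}\mid x_k).$$
Let $\eta_n$ be its last marginal, and put $\mathcal X_n=\operatorname{supp}\eta_n$. The quantity to be estimated is $\mathbb Q_n(S_n)$, where
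$$S_n=\sum_{k=1}^ns_k(x_{k-1},x_k),\qquad \sup s_k-\inf s_k\le1.\tag{1}$$
For $k=1$, the pair $(x_0,x_1)$ means $x_1$. The functions $s_k$ may depend measurably on $y_{1:n-1}$.

Set $\bar\eta_1=\mu$. At time $k$ the algorithm draws a vector $\zeta_k$ of $N$ independent samples from $\bar\eta_k$, forms their empirical measure $\eta_k^N$, and computes
$$\bar\eta_{k+1}(x')=\frac{\sum_x\eta_k^N(x)G_k(x)p(x'\mid x)}{\eta_k^N(G_k)}.$$
The forward smoothing estimate is $\mathbb Q_n^N(S_n)$, where
$$\mathbb Q_n^N(x_{1:n})=\eta_n^N(x_n)\prod_{k=1}^{n-1}\frac{\eta_k^N(x_k)G_k(x_k)p(x_{k+1}\mid x_k)}{\eta_k^N(G_k)\,\bar\eta_{k+1}(x_{k+1})}\tag{2}$$
on paths through the particles. This is the measure in equation (17) of Yıldırım et al. (2013).

We use one published result, the central limit theorem of Del Moral et al. (2010a), restated as Theorem 1 in Yıldırım et al. (2013). Fix the data and $n$, and suppose that each $G_k$ is bounded above and away from zero. Then $\sqrt N(\mathbb Q_n^N-\mathbb Q_n)(S_n)$ converges in law to a centered Gaussian variable with variance
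$$\sigma_n^2=\sum_{i=1}^n\sum_{x\in\mathcal X_i}\frac{\mathbb Q_n(X_i=x)^2}{\eta_i(x)}\big[\mathbb Q_n(S_n\mid X_i=x)-\mathbb Q_n(S_n)\big]^2.\tag{3}$$
The bounds on $G_k$ may depend on $k$, so they hold here because $\mathcal X_k$ is finite.

## 4 Theoretical results

### 4.1 A fixed data sequence

For infinite duration models, Proposition 1 of Yıldırım et al. (2013) assumes geometric forgetting of the forward smoother, uniform two-sided bounds on the potentials, uniformly geometric tails for the filters, and the second condition in their (22). We keep only the following special case of the last condition.

**(A1)** There is $c\ge1$ such that for all $k<t$, all $m$ and all $x,x'\in\mathcal X_k$,
$$p\big(X_t=(1,m),y_{k:t-1}\mid X_k=x,y_{1:k-1}\big)\le c\,p\big(X_t=(1,m),y_{k:t-1}\mid X_k=x',y_{1:k-1}\big).$$

**Theorem 1.** *Suppose that every segment can end, in the sense that $D_m=\min\{d:\lambda_m(d)>0\}$ is finite for each $m$. Put $D=\max_mD_m$ and $\lambda_*=\min_m\lambda_m(D_m)$. For any data sequence satisfying (A1), any $n$ and any $S_n$ as in (1),*
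$$\sigma_n^2\le25\,c^{12}R^2D^2\lambda_*^{-2}\,n.$$

Once unreachable labels are deleted, finiteness of $D_m$ follows from the earlier hypotheses. Indeed, if a label with $\lambda_m\equiv0$ can occur at some time, then (A1) with $t=k+1$ rules out every later changepoint, which contradicts the tail condition. Theorem 1 therefore covers every infinite duration model in their Proposition 1.

### 4.2 Arbitrary likelihoods and finitely many particles

From now on the data are drawn from the model, and $\mathbb P$ and $\mathbb E$ refer to the hidden chain, the data and the particles together. The basic assumption concerns only the prior on changepoints.

**(A2)** There are a label $m_*$ and $\varepsilon>0$ such that $\lambda_m(d)P(m,m_*)\ge\varepsilon$ for all $(d,m)$.

A sharper bound holds if a block of data cannot be too informative about $Z$. Define
$$\psi_m(u)=\int\Big(\log_+\frac{d\pi_m^u}{d\pi_m}\Big)^4d\pi_m^u,\qquad J_d=\sup\mathbb E\,\psi_m(Y_{k+1:k+d}).$$
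Here $\psi_m(u)=\infty$ if the derivative does not exist, and $J_0=0$. The supremum is over $m$, over $k\ge0$, and over all fixed labelled segmentations from which $Y$ is generated.

**(A3)** The hazards $\lambda_m(d)=\lambda_m$ do not depend on $d$, we have $\lambda_mP(m,m')\ge\varepsilon>0$ for all $m,m'$, and $\sum_{d\ge1}J_d/d^2<\infty$.

**Theorem 2.** *(a) Under (A2) there is a constant $C$, depending only on $\varepsilon$ and $R$, such that for all $n,N\ge2$ and all $S_n$ as in (1),*
$$\mathbb E\big|(\mathbb Q_n^N-\mathbb Q_n)(S_n)\big|\le C\sqrt{\frac{n\log^3(n\wedge N)}{N}}+C\,\frac{n\log^3N}{N}.\tag{4}$$
*(b) Under (A3) the first term can be replaced by $C\sqrt{n/N}$. The constant then also depends on $\mu$ and $\sum_dJ_d/d^2$.*

For example, $N$ of order $\sqrt n\log^4n$ makes the error $o(\sqrt n)$ for every choice of $\pi_m$, $f_m$ and $g_m$. Letting $N\to\infty$ gives bounds on the asymptotic variance.

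**Corollary 1.** *For $n\ge2$, we have $\mathbb E\sigma_n\le C\sqrt{n\log^3n}$ under (A2) and $\mathbb E\sigma_n\le C\sqrt n$ under (A3). In particular, $\sigma_n^2$ is $\mathcal O_{\mathbb P}(n\log^3n)$ and $\mathcal O_{\mathbb P}(n)$, respectively.*

## 5 Examples

### 5.1 The Gaussian model

**Proposition 1.** *In Example 1, $J_d\le C\log^4(1+d)$. Hence (A3) holds whenever all the $\lambda_m$ and all entries of $P$ are positive.*

### 5.2 A model with variance of order $n\log^3n$

**Example 2.** *Let $R=2$ and $\lambda_m(d)=P(m,m')=1/2$, and let $\mu$ be uniform. Let $Z_k=d_k$, that is, $\pi_m=\delta_1$ and $f_m(z,\cdot)=\delta_{z+1}$. The observation is a noisy report of the age:*
$$g_m(y\mid z)=\tfrac12 1\{y=z\}+\tfrac12\nu(y),\qquad\nu(y)\propto e^{-y^2},\quad y=1,2,\ldots$$
*Take the occupation time $S_n=\sum_{k\le n}1\{m_k=1\}$.*

**Theorem 3.** *Example 2 satisfies (A2), and there is $c_0>0$ such that $\mathbb P(\sigma_n^2\ge c_0n\log^3n)\to1$.*

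Thus the power of the logarithm cannot be reduced in Corollary 1 or in the first term of (4). In particular, the rate $n\log^2n$ does not extend to arbitrary likelihoods.

### 5.3 The orders $n$ and $n/N$

Take $R=1$, a constant hazard $\lambda\in(0,1)$, uninformative observations and $s_k=1\{d_k=1\}$. Then (A1) holds and the indicators $s_k$ are independent. Each term of (3) with $i\ge2$ is therefore at least $\lambda(1-\lambda)$, so the order in Theorem 1 is optimal.

A term of order $n/N$ is also unavoidable in (4). Take $R=2$, $\lambda_m\equiv1$, and uniform $\mu$ and $P$. Let $Y_k\in\{1,2\}$ equal $m_k$ with probability $2/3$. Put $s_k=1\{m_k=y_k\}$ for $k<n$ and $s_n=0$. For $k<n$ we have $\mathbb Q_n(s_k)=\phi(1/2)$ and $\mathbb Q_n^N(s_k)=\phi(B_k/N)$, where $\phi(u)=2u/(1+u)$ and $B_k\sim\mathrm{Bin}(N,1/2)$. Since $\phi''\le-1/2$ on $[0,1]$, the bias is at least $(n-1)/(16N)$ in absolute value.

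## 6 Discussion

Unbounded durations cost no logarithmic factor under (A1) or (A3). Without such conditions, a single observation can reveal an age that the filter considered very unlikely. About $\log n$ ages contribute comparably to (3), and each moves the functional by about $\log n$. This is the origin of the factor $\log^3n$.

Like the result they improve, our theorems concern a fixed parameter and increments of bounded oscillation. They do not establish convergence of online EM. Theorem 1 allows any data satisfying (A1), whereas Theorem 2 averages over data from the model. We have not determined the best power of $\log N$ in the second term of (4).

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32:405–431.

Andrieu, C., Doucet, A., and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Statist. Soc. B*, 72:269–342.

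Boyen, X. and Koller, D. (1998). Tractable inference for complex stochastic processes. In *Proc. Uncertainty in Artificial Intelligence*, pages 33–42.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, 28:1099–1135.

Dau, H.-D. and Chopin, N. (2023). On backward smoothing algorithms. *Annals of Statistics*, 51:2145–2169.

Del Moral, P. (2004). *Feynman-Kac Formulae*. Springer.

Del Moral, P., Doucet, A., and Singh, S. S. (2010a). A backward particle interpretation of Feynman-Kac formulae. *ESAIM: M2AN*, 44:947–975.

Del Moral, P., Doucet, A., and Singh, S. S. (2010b). Forward smoothing using sequential Monte Carlo. arXiv:1012.5390.

Del Moral, P. and Gerber, M. (2026). A perturbation theory for Feynman-Kac models and their particle interpretations. arXiv:2610.21587.

Del Moral, P., Gerber, M., and Jasra, A. (2026). A Lyapunov approach to uniform-in-time estimates for Feynman-Kac particle models. arXiv:2612.36283.

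Dubarry, C. and Le Corff, S. (2013). Non-asymptotic deviation inequalities for smoothed additive functionals in nonlinear state-space models. *Bernoulli*, 19:2222–2249.

Fearnhead, P. and Liu, Z. (2007). On-line inference for multiple changepoint problems. *J. R. Statist. Soc. B*, 69:589–605.

Fearnhead, P. and Vasileiou, D. (2009). Bayesian analysis of isochores. *Journal of the American Statistical Association*, 104:132–141.

Jasra, A. (2015). On the behaviour of the backward interpretation of Feynman-Kac formulae under verifiable conditions. *Journal of Applied Probability*, 52:339–359.

Olsson, J. and Westerborn, J. (2017). Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. *Bernoulli*, 23:1951–1996.

Yıldırım, S., Singh, S. S., and Doucet, A. (2013). An online expectation-maximization algorithm for changepoint models. *Journal of Computational and Graphical Statistics*, 22:906–926.

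## A Appendix

Let $\Gamma_{k,t}$ be the ordered product of the matrices $G_l(x)p(x'\mid x)$ over $k\le l<t$. For the horizon $n$, put
$$h_k(x)=\sum_{x'}\Gamma_{k,n}(x,x')=p(y_{k:n-1}\mid X_k=x,y_{1:k-1}),\qquad h_n=1.$$

### A.1 Proof of Theorem 1

For each $m$ choose $m^+$ with $P(m,m^+)\ge1/R$. Consider a path started in $\operatorname{supp}\mu$ on which each segment with label $m$ lasts $D_m$ steps and is followed by the label $m^+$. Every finite initial part of this path has positive probability. Let $\mathcal T$ be the set of its changepoints after time 1, and let $a_t$ be its state at $t\in\mathcal T$. Any $D$ consecutive integers greater than 1 include a point of $\mathcal T$.

Choose $t\in\mathcal T$ with $t>n$ and put $\varphi=\Gamma_{n,t}(\cdot,a_t)$. By (A1), the minimum and maximum of $\varphi$ on $\mathcal X_n$ satisfy $0<\varphi_{\max}\le c\,\varphi_{\min}$. Since $\Gamma_{k,t}(\cdot,a_t)=\Gamma_{k,n}\varphi$, for $k\le n$ and $x,x'\in\mathcal X_k$ we get
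$$h_k(x)\le\frac{\Gamma_{k,t}(x,a_t)}{\varphi_{\min}}\le\frac{c\,\Gamma_{k,t}(x',a_t)}{\varphi_{\min}}\le c^2h_k(x').\tag{5}$$
This holds for every horizon. The horizon $k+1$ gives $G_k(x)\le c^2G_k(x')$. Combining this with the one-step case of (A1), and comparing with the chosen path, gives
$$p(a_t\mid x)\ge c^{-3}\lambda_*/R\qquad(t\in\mathcal T,\ x\in\mathcal X_{t-1}).$$

Under $\mathbb Q_n$, the process $X$ is Markov, and its transition into time $t$ is proportional to $p(x'\mid x)h_t(x')$. By (5),
$$\mathbb Q_n(X_t=a_t\mid X_{t-1}=x)\ge\delta:=c^{-5}\lambda_*/R\qquad(t\in\mathcal T,\ t\le n).$$
We can therefore generate this chain from random inputs that are independent across times and that include, at each $t\in\mathcal T$, a coin with heads probability $\delta$. Heads sets $X_t=a_t$, and tails uses the residual transition. Until the end of this proof, expectations refer to this construction.

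Let $\bar s_k=s_k-\mathbb Q_n(s_k)$. For $k\ne i$, let $B$ be the event that heads occurs at a time strictly between $k$ and $i$.

- If $k<i$, then $1_Bv(X_i)$ depends only on inputs after time $k$, for any function $v$. Hence $\mathbb E[\bar s_k1_B\mid X_i]=0$.
- If $k>i$, then $\bar s_k1_B$ depends only on inputs after time $i$. Hence $\mathbb E[\bar s_k1_B\mid X_i]$ is constant.

In both cases the standard deviation of $\mathbb E[s_k\mid X_i]$ is at most
$$\|\bar s_k1_{B^c}\|_2\le(1-\delta)^{\frac12\lfloor(|k-i|-1)/D\rfloor}.$$
Summing over $k$, the standard deviation of $\mathbb E[S_n\mid X_i]$ is at most $1+2D/(1-\sqrt{1-\delta})\le5D/\delta$. Finally, $\mathbb Q_n(X_i=x)/\eta_i(x)=h_i(x)/\eta_i(h_i)\le c^2$. The $i$th term of (3) is thus at most $25c^2D^2/\delta^2$. □

### A.2 Two auxiliary inequalities

Write $x_*=(1,m_*)$. We use $H$ for entropy, $I$ for mutual information, $\mathcal L$ for a law, and $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$.

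**Lemma 1.** *Assume (A2). Let $W_t,O_t,W_{t+1},O_{t+1},\ldots,W_n,O_n$ be generated in this order. The law of $W_t$ is arbitrary, each $W_{k+1}$ is drawn from the model's transition at $W_k$, and each $O_k$ is drawn from a law depending only on $W_k$ and $O_{t:k-1}$. Let $t\le a\le b\le n$, and let $U$ and $V$ be discrete functions of $W_{t:a}$ and $W_{b:n}$, respectively. Then, with $O=O_{t:n}$,*
$$\mathbb E\|\mathcal L(U\mid V,O)-\mathcal L(U\mid O)\|=\mathbb E\|\mathcal L(V\mid U,O)-\mathcal L(V\mid O)\|\le e^{-\varepsilon(b-a)/2}\sqrt{H(U)}.$$

*Proof.* By (A2), the transition of $W$ is a mixture that gives weight $\varepsilon$ to the fixed law $\delta_{x_*}\otimes\pi_{m_*}$. By joint convexity and data processing, it contracts relative entropy by the factor $1-\varepsilon$.

Put $I_k=I(U;W_k\mid O_{t:k})$, so that $I_a\le H(U)$. For $k\ge a$,
$$I_{k+1}\le I(U;W_{k+1},O_{k+1}\mid O_{t:k})=I(U;W_{k+1}\mid O_{t:k})\le(1-\varepsilon)I_k.$$
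The last step applies the contraction to $\mathcal L(W_k\mid U,O_{t:k})$ and $\mathcal L(W_k\mid O_{t:k})$. Moreover,
$$I(U;V\mid O)\le I(U;W_{b:n},O_{b+1:n}\mid O_{t:b})=I_b.$$
Both expectations in the lemma equal $\mathbb E\|\mathcal L(U,V\mid O)-\mathcal L(U\mid O)\otimes\mathcal L(V\mid O)\|$. The inequalities of Pinsker and Jensen complete the proof. □

**Lemma 2.** *Let $\nu^N$ be the empirical measure of $N$ independent samples from $\nu$. Suppose that $w>0$, $\nu(w)=1$, $\nu(w\Delta)=0$ and $|\Delta|\le b$. Then*
$$\mathbb E\left|\frac{\nu^N(w\Delta)}{\nu^N(w)}-(\nu^N-\nu)\big(w\Delta1\{w\le N\}\big)\right|\le\frac{10b}{N}\,\nu\big(w\,(w\wedge N)\big).$$

*Proof.* Put $\delta=\nu(w(w\wedge N))/N$, $w'=w1\{w\le N\}$ and $w''=w-w'$. Let $U$ be the ratio, so that $|U|\le b$. Set
$$A=(\nu^N-\nu)(w'\Delta),\qquad B=(\nu^N-\nu)(w'),\qquad r=(\nu^N-\nu)(w''\Delta)-U\,(\nu^N-\nu)(w'').$$
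Then $U-A=r-UB$. Also $\mathbb E|r|\le4b\delta$, $\mathbb EA^2\le b^2\delta$ and $\mathbb EB^2\le\delta$.

If $|B|>1$, then $|UB|\le bB^2$. If $|B|\le1$, then $|U|\le|A|+b|B|+|r|$ gives $|UB|\le|AB|+bB^2+|r|$. In both cases $|U-A|\le2|r|+|AB|+bB^2$, and the expectation of the right side is at most $10b\delta$. □

### A.3 The particle smoother as an exact posterior

In Sections A.3–A.5 we assume (A2) and fix $n,N\ge2$. Put
$$L=\lceil6\varepsilon^{-1}\log N\rceil,\qquad\text{so that }L\ge5\text{ and }e^{-\varepsilon L}\le N^{-6}.$$
Constants $C$ may change from line to line and have the dependence stated in Theorem 2.

Let $\rho_k=\eta_k^N/\bar\eta_k$ on $\operatorname{supp}\bar\eta_k$, and $\rho_k=0$ elsewhere. Define probability measures
$$\mathbb Q^{[j]}(x_{1:n})\propto\mathbb Q_n(x_{1:n})\prod_{k=1}^j\rho_k(x_k),\qquad0\le j\le n.$$
Then $\mathbb Q^{[0]}=\mathbb Q_n$, and (2) gives $\mathbb Q^{[n]}=\mathbb Q_n^N$. For $t\le\min(j+1,n)$, summing out $x_1,\ldots,x_{t-1}$ in turn gives
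$$\mathbb Q^{[j]}(x_{t:n})\propto\bar\eta_t(x_t)\prod_{k=t}^{n-1}G_k(x_k)p(x_{k+1}\mid x_k)\prod_{k=t}^j\rho_k(x_k).\tag{6}$$

Write $\mathcal F_k=\sigma(Y_{1:k},\zeta_{1:k})$. Fix $t\le n$ and a value of $(Y_{1:t-1},\zeta_{1:t-1})$. We define two laws for the variables from time $t$ onwards. All bounds under these laws will be uniform in the fixed past.

- Under $\mathbb P_t$, draw $X_t=(d,m)$ from $\bar\eta_t$ and $Z_t$ from $\pi_m^{y_{t-d+1:t-1}}$. Then generate the hidden chain, the observations and $\zeta_t,\zeta_{t+1},\ldots$ as usual. In particular, $\mathbb P_1=\mathbb P$.
- Under the *planted* law $\widetilde{\mathbb P}_t$, do the same, except that one uniformly chosen coordinate of each $\zeta_k$, $k\ge t$, is set equal to $X_k$.

We have $\bar\eta_t(X_t)>0$. Since the potentials are positive, we also have $\bar\eta_{k+1}(X_{k+1})>0$ almost surely whenever $X_k$ is among the particles at time $k$. Planting multiplies the conditional probability of $\zeta_k$ by $\rho_k(X_k)$. Hence, for $t-1\le j\le n$,
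$$\frac{d\widetilde{\mathbb P}_t}{d\mathbb P_t}=M_{t,j}:=\prod_{k=t}^j\rho_k(X_k)\qquad\text{on }\mathcal H_{t,j}=\sigma(W_{t:n},Y_{1:n-1},\zeta_{1:j}).\tag{7}$$
Under $\mathbb P_t$ the density of $(X_{t:n},Y_{t:n-1})$ is $\bar\eta_t(x_t)\prod_{k=t}^{n-1}G_k(x_k)p(x_{k+1}\mid x_k)$, and the particles are independent of the hidden chain given the data. Bayes' formula with (6) and (7) therefore gives
$$\widetilde{\mathbb P}_t(X_{t:n}=x_{t:n}\mid Y_{1:n-1},\zeta_{1:j})=\mathbb Q^{[j]}(x_{t:n}).\tag{8}$$
This identity is valid for every horizon. With horizon $k\ge t$ and $j=k-1$, it says that $X_k$ has law $\bar\eta_k$ given $\mathcal F_{k-1}$. Consequently,
$$\widetilde{\mathbb E}_t\left[\frac{1\{d_k\le\ell\}}{\bar\eta_k(X_k)}\right]\le R\ell.\tag{9}$$

We next transfer estimates from the planted laws to $\mathbb P$. Let $1\le i\le n$. If $i\le3L+1$, set $\tau_i=1$ and $\mathcal T_i=\{1\}$. Otherwise set
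$$\tau_i=\min\{t\ge i-3L:X_t=x_*\},\qquad\mathcal T_i=\{i-3L,\ldots,i-2L\}.$$
Define the event
$$\Omega_i=\{\tau_i\in\mathcal T_i,\ M_{\tau_i,i-1}\ge1/2\}\in\mathcal H_{1,i-1}.$$

**Lemma 3.** *(i) Let $\Psi\ge0$ be a function of $(Y_{1:n-1},\zeta_{1:i-1})$. If $\widetilde{\mathbb E}_t\Psi\le b$ for all $t\in\mathcal T_i$ and all pasts, then $\mathbb E[1_{\Omega_i}\Psi]\le2\varepsilon^{-2}b$.*

*(ii) $\mathbb P(\Omega_i^c)\le CL^2/N$.*

*Proof.* Let $t\in\mathcal T_i$ with $t\ge2$. Given $W_{1:t-1}$, $\mathcal F_{t-1}$ and $X_t=x_*$, the law of the future under $\mathbb P$ is $\mathbb P_t(\cdot\mid X_t=x_*)$. By (A2), $\bar\eta_t(x_*)\ge\varepsilon$. So for any nonnegative $\mathcal H_{t,n}$-measurable $\Phi$,
$$\mathbb E[1\{\tau_i=t\}\Phi]\le\varepsilon^{-1}\,\mathbb E\big[1\{\tau_i\ge t\}\,\mathbb E_t[1\{d_t=1\}\Phi]\big].\tag{10}$$
This is trivially true for $t=1$. By (A2) we also have $\sum_{t\in\mathcal T_i}\mathbb P(\tau_i\ge t)\le\varepsilon^{-1}$. Part (i) follows, because (7) gives $\mathbb E_t[1\{M_{t,i-1}\ge1/2\}\Psi]\le2\widetilde{\mathbb E}_t\Psi$.

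For (ii), fix $t\in\mathcal T_i$ and write $M_k=M_{t,k}$ and $\chi=1\{d_t=1\}$. Under $\mathbb P_t$, given $\mathcal H_{t,k-1}$ and on $\{M_{k-1}>0\}$, the variable $\rho=\rho_k(X_k)$ is a rescaled binomial with mean 1 and variance at most $1/(N\bar\eta_k(X_k))$. Thus $M$ is a martingale with $M_{t-1}=1$. On the same event,
$$2\,\mathbb E_t[1-\sqrt\rho\mid\mathcal H_{t,k-1}]=\mathbb E_t[(1-\sqrt\rho)^2\mid\mathcal H_{t,k-1}]\le\frac1{N\bar\eta_k(X_k)}.$$
Let $T$ be the first time that $M<1/2$, capped at $i-1$. On $\{T\ge k\}$ we have $\sqrt{M_{k-1}}\le\sqrt2\,M_{k-1}$. Optional stopping, telescoping and (7) give
$$\begin{aligned}\mathbb E_t\big[\chi(1-\sqrt{M_T})^2\big]&=2\,\mathbb E_t\big[\chi(1-\sqrt{M_T})\big]\\&\le\sum_{k=t}^{i-1}\mathbb E_t\left[\frac{\chi1\{T\ge k\}\sqrt{M_{k-1}}}{N\bar\eta_k(X_k)}\right]\le\frac{\sqrt2}{N}\sum_{k=t}^{i-1}\widetilde{\mathbb E}_t\left[\frac{\chi}{\bar\eta_k(X_k)}\right].\end{aligned}$$
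There are at most $3L$ terms, and $\chi=1$ implies $d_k\le3L$ in each of them. By (9) the right side is at most $9\sqrt2RL^2/N$. Since $M_{i-1}<1/2$ implies $M_T<1/2$, we obtain
$$\mathbb P_t(d_t=1,\ M_{t,i-1}<1/2)\le CL^2/N.$$
Apply (10), sum over $t$, and add $\mathbb P(\tau_i\notin\mathcal T_i)\le e^{-\varepsilon L}$. □

### A.4 Moments under the planted law

Let $F_i=\sum_{k:|k-i|\le L}s_k$, where $k$ ranges over $1,\ldots,n$. On $\operatorname{supp}\bar\eta_i$ define
$$w_i(x)=\frac{h_i(x)}{\bar\eta_i(h_i)},\qquad q_i(x)=\bar\eta_i(x)w_i(x),\qquad\Delta_i(x)=\mathbb Q^{[i-1]}(F_i\mid X_i=x)-\mathbb Q^{[i-1]}(F_i).$$
These are functions of $O=(Y_{1:n-1},\zeta_{1:i-1})$, and $|\Delta_i|\le(2L+1)\wedge n$. By (6), $q_i$ is the law of $X_i$ under $\mathbb Q^{[i-1]}$. By (8), it is also the law of $X_i$ given $O$ under $\widetilde{\mathbb P}_t$.

**Lemma 4.** *Let $t\in\mathcal T_i$ and $2\le K\le N$. Write $w=w_i(X_i)$ and $\Delta=\Delta_i(X_i)$. Under $\widetilde{\mathbb P}_t$:*

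*(i) $H(X_l)\le C$ for $\max(1,i-L-2)\le l\le n$;*

*(ii) $\widetilde{\mathbb E}_t[w\wedge K]\le C\log K$;*

*(iii) $\widetilde{\mathbb E}_t[w\Delta^21\{w\le K\}]\le C\log^3K$;*

*(iv) if (A3) holds, $\widetilde{\mathbb E}_t[w\Delta^21\{w\le N\}]\le C$.*

*Proof.* (i) By (A2), $d_l\wedge(l-t+1)$ has mean at most $1/\varepsilon$. The geometric law maximizes entropy for a given mean, so the pair $(d_l\wedge(l-t+1),m_l)$ has entropy at most $\log(eR/\varepsilon)$. If $t=1$, this pair is $X_l$. If $t>1$, it determines $X_l$ unless there is no changepoint in $(t,l]$. That event is determined by the pair and has probability at most $e^{-\varepsilon(L-2)}$. On it, $X_l$ is a function of $X_t$, which takes at most $N+R$ values. The additional entropy is at most $e^{-\varepsilon(L-2)}\log(N+R)\le C$.

(ii) By (A2) and the definition of $\mathcal T_i$,
$$\widetilde{\mathbb P}_t(d_i>\ell)\le e^{-\varepsilon\ell}\qquad(\ell=0,\ldots,L).\tag{11}$$
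Since $q_i\le1$, we have $w\le1/\bar\eta_i(X_i)$. So (9) and (11) give $\widetilde{\mathbb E}_t[w\wedge K]\le R\ell+Ke^{-\varepsilon\ell}$. Take $\ell=\lceil\varepsilon^{-1}\log K\rceil\le L$.

(iii) The function $F_i$ depends on the path only through $X_{t:n}$. By (8),
$$\Delta=\sum_{|k-i|\le L}u_k,\qquad u_k=\widetilde{\mathbb E}_t[s_k\mid X_i,O]-\widetilde{\mathbb E}_t[s_k\mid O],\qquad|u_k|\le1.$$
Lemma 1 applies to the planted law if we count the particles as observations. Take $O_k=(\zeta_k,Y_k)$ for $k<i$, $O_k=Y_k$ for $i\le k<n$, and $O_n$ constant. Use $U=(X_{k-1},X_k)$ and $V=X_i$ when $k\le i$, and exchange their roles when $k>i$. With (i), this gives $\widetilde{\mathbb E}_t|u_k|\le Ce^{-\varepsilon|k-i|/2}$.

For an integer $v\ge0$, the terms with $|k-i|\le v$ contribute at most $2v+1$ to $|\Delta|$. Markov's inequality for the other terms gives $\widetilde{\mathbb P}_t(|\Delta|>2v+2)\le Ce^{-\varepsilon v/2}$. Hence $\widetilde{\mathbb E}_t[\Delta^2e^{\varepsilon|\Delta|/8}]\le C$. Considering separately $w>e^{\varepsilon|\Delta|/8}$ and its complement, we have
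$$w\Delta^2\le(8/\varepsilon)^2w\log^2(e+w)+\Delta^2e^{\varepsilon|\Delta|/8}.\tag{12}$$
Now (iii) follows from (ii).

(iv) By (12) it suffices to bound the mean of
$$\Theta=\widetilde{\mathbb E}_t\big[w\log^2(e+w)1\{w\le N\}\mid\mathcal F_{i-1}\big]\le b_N:=N\log^2(e+N).$$
For $i=1$ we have $w\le1/\mu(X_1)\le C$, so let $i\ge2$.

Fix $\mathcal F_{i-1}$ and $x=(d,m)\in\operatorname{supp}\bar\eta_i$. Put $u=y_{i-d+1:i-1}$, and let $\Lambda_x$ be the law of $Y_{i:n-1}$ with density $h_i(x)$. We claim that
$$\Lambda_x\big[\log^4(e+w_i(x))\big]\le C(1+\psi_m(u)).\tag{13}$$
We may assume that $r=d\pi_m^u/d\pi_m$ exists. The hazards do not depend on age, so $\Lambda_x$ and $\Lambda_{(1,m)}$ are the images of $\pi_m^u$ and $\pi_m$ under one Markov kernel. For any event $B$ and $v>0$, it follows that
$$\Lambda_x(B)\le\pi_m^u(r>e^{v/2})+e^{v/2}\Lambda_{(1,m)}(B).$$
Since $\bar\eta_i((1,m))\ge\varepsilon$, we have $w_i(x)\le h_i(x)/(\varepsilon h_i((1,m)))$. Markov's inequality then gives $\Lambda_{(1,m)}(w_i(x)>e^v)\le\varepsilon^{-1}e^{-v}$. Hence
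$$\Lambda_x(\log w_i(x)>v)\le\pi_m^u(\log r>v/2)+\varepsilon^{-1}e^{-v/2}.$$
Integrating against $4v^3\,dv$ proves (13).

The contribution of $\{X_i=x\}$ to $\Theta$ is at most $\Lambda_x[q_i(x)\log^2(e+w_i(x))]$. Where $w_i(x)\le e^{\varepsilon d/2}$, the integrand is at most $C\bar\eta_i(x)d^2e^{\varepsilon d/2}$. Elsewhere it is at most $Cd^{-2}\log^4(e+w_i(x))$, since $q_i\le1$. Therefore
$$\Theta\le b_N\,\bar\eta_i(d>L)+C\sum_{d\le L\wedge i}\sum_m\Big[\bar\eta_i((d,m))\,d^2e^{\varepsilon d/2}+\frac{1+\psi_m(Y_{i-d+1:i-1})}{d^2}\Big].\tag{14}$$

Let $B_0$ be the event that a segment starts in $[t,\max(1,i-L)]$. Its complement has probability at most $e^{-\varepsilon L}$. On $B_0$, given the path of $X$, the observations in (14) are generated by a fixed labelled segmentation. Thus $\widetilde{\mathbb E}_t[1_{B_0}\psi_m(Y_{i-d+1:i-1})]\le J_{d-1}$.

Use (14) on $B_0$ and $\Theta\le b_N$ on its complement. Since $\widetilde{\mathbb E}_t\bar\eta_i(x)=\widetilde{\mathbb P}_t(X_i=x)$, (11) gives
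$$\widetilde{\mathbb E}_t\Theta\le2b_Ne^{-\varepsilon L}+C\sum_{d\ge1}\Big[d^2e^{-\varepsilon d/2}+\frac{1+J_{d-1}}{d^2}\Big]\le C.\qquad\square$$

### A.5 Proofs of Theorem 2 and Corollary 1

Write $(\mathbb Q_n^N-\mathbb Q_n)(s_k)=\sum_{i=1}^n(\mathbb Q^{[i]}-\mathbb Q^{[i-1]})(s_k)$. Separating $i<k-L$, $i>k+L$ and $|i-k|\le L$ gives
$$\begin{aligned}(\mathbb Q_n^N-\mathbb Q_n)(S_n)={}&\sum_{k>L+1}(\mathbb Q^{[k-L-1]}-\mathbb Q^{[0]})(s_k)\\&+\sum_{k<n-L}(\mathbb Q^{[n]}-\mathbb Q^{[k+L]})(s_k)+\sum_{i=1}^nU_i,\end{aligned}\tag{15}$$
where
$$U_i=(\mathbb Q^{[i]}-\mathbb Q^{[i-1]})(F_i)=\frac{\eta_i^N(w_i\Delta_i)}{\eta_i^N(w_i)}.$$

*Step 1: sampling in the distant past.* Let $j=k-L-1\ge1$, and let $\tau$ be the first visit of $X$ to $x_*$ after time $j$. Then $\mathbb P(\tau>j+L/2)\le CN^{-3}$.

Fix $t$ with $j<t\le j+L/2$. Under each of $\mathbb Q^{[j]}$ and $\mathbb Q^{[0]}$, the law of $X_{t:n}$ has the form
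$$Q^\nu(x_{t:n})\propto\nu(x_t)\prod_{l=t}^{n-1}G_l(x_l)p(x_{l+1}\mid x_l).$$
In both cases $\nu$ is an $\mathcal F_{t-1}$-measurable probability. It is the image of a probability under $p$, so $\nu(x_*)\ge\varepsilon$. The number $Q^\nu(s_k\mid X_t=x_*)$ does not depend on $\nu$.

Let $\mathbb P^\nu$ be defined like $\mathbb P_t$, with $\nu$ in place of $\bar\eta_t$ and without particles. Its posterior is $Q^\nu$. Apply Lemma 1 with $U=1\{X_t=x_*\}$ and $V=(X_{k-1},X_k)$. Since $k-1-t\ge L/2$,
$$\mathbb E^\nu\Big[\big|Q^\nu(s_k\mid X_t=x_*)-Q^\nu(s_k)\big|\ \Big|\ X_t=x_*\Big]\le\varepsilon^{-1}e^{-\varepsilon L/4}.$$
Given $\mathcal F_{t-1}$ and $\tau=t$, the true law of $Y_{t:n-1}$ is its law under $\mathbb P^\nu(\cdot\mid X_t=x_*)$, for either choice of $\nu$. The triangle inequality now gives
$$\mathbb E\big|(\mathbb Q^{[j]}-\mathbb Q^{[0]})(s_k)\big|\le CN^{-3/2}.$$

*Step 2: sampling in the distant future.* Let $j=k+L<n$. Under both $\mathbb Q^{[n]}$ and $\mathbb Q^{[j]}$, the state $X_j$ lies in $\operatorname{supp}\eta_j^N$. Under both, the law of $X_{1:j}$ given $X_j$ is the same as under $\mathbb Q_j^N$. Put $U=(X_{k-1},X_k)$ and
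$$\beta(x)=\big\|\mathbb Q_j^N(U\in\cdot\mid X_j=x)-\mathbb Q_j^N(U\in\cdot)\big\|.$$
Every atom of $\eta_j^N$ has mass at least $1/N$, so
$$\big|(\mathbb Q^{[n]}-\mathbb Q^{[j]})(s_k)\big|\le2\max_{x\in\operatorname{supp}\eta_j^N}\beta(x)\le2N\eta_j^N(\beta).$$

Let $t\in\mathcal T_{j+1}$. By (8) with horizon $j$, the planted posterior of $X_{t:j}$ given $(Y_{1:j-1},\zeta_{1:j})$ is the corresponding marginal of $\mathbb Q_j^N$. Lemma 1 with $V=X_j$, and Lemma 4(i) with $i=j+1$, give
$$\widetilde{\mathbb E}_t\,\eta_j^N(\beta)\le Ce^{-\varepsilon L/2}\le CN^{-3}.$$
Use Lemma 3(i) on $\Omega_{j+1}$. On its complement, use the bound 1 and Lemma 3(ii). We obtain
$$\mathbb E\big|(\mathbb Q^{[n]}-\mathbb Q^{[j]})(s_k)\big|\le CN^{-2}+CL^2/N.$$
Thus the first two sums in (15) have mean absolute value at most $CnL^2/N$.

*Step 3: linearization.* Since $|U_i|\le2L+1$, Lemma 3(ii) gives
$$\sum_i\mathbb E\big[1_{\Omega_i^c}|U_i|\big]\le CnL^3/N.$$
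Put $A_i=(\eta_i^N-\bar\eta_i)(w_i\Delta_i1\{w_i\le N\})$. Under $\mathbb P$, given $\mathcal H_{1,i-1}$, the particles $\zeta_i$ are independent with law $\bar\eta_i$. Lemma 2 gives
$$\mathbb E\big[|U_i-A_i|\mid\mathcal H_{1,i-1}\big]\le CL\,q_i(w_i\wedge N)/N.$$
By Lemmas 3(i) and 4(ii), $\sum_i\mathbb E[1_{\Omega_i}|U_i-A_i|]\le CnL^2/N$. We have shown that
$$\mathbb E\big|(\mathbb Q_n^N-\mathbb Q_n)(S_n)\big|\le\mathbb E\Big|\sum_i1_{\Omega_i}A_i\Big|+\frac{CnL^3}{N}.\tag{16}$$

*Step 4: the martingale.* For $2\le K\le N$, let $A_i^K=(\eta_i^N-\bar\eta_i)(w_i\Delta_i1\{w_i\le K\})$. The variables $1_{\Omega_i}A_i^K$ are martingale differences for the filtration $(\mathcal H_{1,i})$. Therefore
$$\mathbb E\Big(\sum_i1_{\Omega_i}A_i^K\Big)^2\le\frac1N\sum_i\mathbb E\Big[1_{\Omega_i}\,q_i\big(w_i\Delta_i^21\{w_i\le K\}\big)\Big].\tag{17}$$
Under (A3), take $K=N$. Lemmas 3(i) and 4(iv) bound (17) by $Cn/N$, which proves part (b).

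For part (a), take $K=N\wedge n^5$. Lemmas 3(i) and 4(iii) bound (17) by $Cn\log^3(n\wedge N)/N$. If $K=N$, we are done.

Suppose that $K=n^5<N$. If $w_i(x)>K$, then $\bar\eta_i(x)<1/K$, so the conditional standard deviation of $\eta_i^N(x)$ is at most $(NK)^{-1/2}$. Using $|\Delta_i|\le n$,
$$\mathbb E\big[|A_i-A_i^K|\mid\mathcal H_{1,i-1}\big]\le\frac{n}{\sqrt{NK}}\sum_{x\in\operatorname{supp}\bar\eta_i}w_i(x)=\frac{n}{\sqrt{NK}}\,q_i(1/\bar\eta_i).$$
By (9), $\widetilde{\mathbb E}_tq_i(1/\bar\eta_i)\le Rn$. Lemma 3(i) gives
$$\sum_i\mathbb E\big[1_{\Omega_i}|A_i-A_i^K|\big]\le\frac{Cn^3}{\sqrt{NK}}=C\sqrt{n/N}.$$
Together with (16) and (17), this proves part (a). □

*Proof of Corollary 1.* Apply the central limit theorem conditionally on the data. Lower semicontinuity of the first absolute moment under weak convergence, followed by Fatou's lemma over the data, gives
$$\sqrt{2/\pi}\;\mathbb E\sigma_n\le\liminf_{N\to\infty}\sqrt N\,\mathbb E\big|(\mathbb Q_n^N-\mathbb Q_n)(S_n)\big|.$$
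Now use Theorem 2. □

### A.6 Proof of Theorem 3

Condition (A2) holds with $\varepsilon=1/4$. In this proof write $\eta_i(d)=\mathbb P(d_i=d\mid Y_{1:i-1})$ and $q_i(d)=\mathbb P(d_i=d\mid Y_{1:n-1})$.

The segment labels are fair coin tosses, independent of the ages and the data. Given $X_i=(d,m)$, the segment containing $i$ has label $m$ and at least $d$ points in $[1,n]$, and all other labels remain fair. Hence $\mathbb Q_n(S_n)=n/2$ and $|\mathbb Q_n(S_n\mid X_i=(d,m))-n/2|\ge d/2$. By (3),
$$\sigma_n^2\ge\frac14\sum_{i\le n}\sum_{d\le i}\frac{d^2q_i(d)^2}{\eta_i(d)}.\tag{18}$$

We have $e^{-y^2}\le\nu(y)\le e^{1-y^2}$ and $G_k\le1$. The filter recursion gives $\eta_k(1)\ge1/2$ and
$$\eta_{k+1}(d+1)\ge\tfrac14e^{-Y_k^2}\eta_k(d)\ge e^{-3Y_k^2}\eta_k(d).$$
Let $D=\lfloor(\log n)/400\rfloor$, with $n$ large. Call $i$ *good* if $2D\le i<n$ and $\sum_{k=i-2D+1}^{i-1}Y_k^2\le32D$. For good $i$ and $d\le2D$,
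$$\eta_i(d)\ge\tfrac12e^{-96D}\ge n^{-1/4}.$$

The chain $(d_k,Y_k)$ is positive recurrent, and the stationary mean of $Y_k^2$ is $3+\frac12\sum_yy^2\nu(y)<4$. By the ergodic theorem, $\sum_{k\le n}Y_k^2\le4n$ with probability tending to one. On this event the window sums above total at most $8Dn$, so at most $n/4$ of them exceed $32D$. At least $n/2$ indices are then good.

Define
$$V_i=1\{i\text{ good}\}\sum_{D<d\le2D}\frac{1\{Y_i=d\}}{\eta_i(d)}\in[0,n^{1/4}].$$
Goodness of $i$ is determined by $Y_{1:i-1}$, and $\mathbb P(Y_i=d\mid Y_{1:i-1})\ge\eta_i(d)/2$. Thus $\mathbb E[V_i\mid Y_{1:i-1}]\ge D/2$ for good $i$. The martingale $\sum_i(V_i-\mathbb E[V_i\mid Y_{1:i-1}])$ has variance at most $n^{3/2}$. By Chebyshev's inequality, $\sum_iV_i\ge nD/5$ with probability tending to one.

For $i<n$ and $d>D$, Markov's inequality gives
$$\mathbb P\big(Y_i=d,\ q_i(d)<\tfrac12\big)\le2\,\mathbb E\big[1\{Y_i=d\}(1-q_i(d))\big]=2\,\mathbb P(Y_i=d,\ d_i\ne d)\le e^{1-D^2}.$$
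Since $nDe^{1-D^2}\to0$, with probability tending to one we have $q_i(Y_i)\ge1/2$ whenever $V_i>0$. On the intersection of these events, (18) yields
$$\sigma_n^2\ge\frac{D^2}{16}\sum_iV_i\ge\frac{nD^3}{80}.\qquad\square$$

### A.7 Verification of (A3) for Example 1

We prove Proposition 1. Constants here depend on the model parameters. Fix a label, drop its subscript, and consider a string $y_{1:d}$ with mean $\bar y$ and $\Sigma=\sum_k(y_k-\bar y)^2$. The law $\pi^y$ is normal-inverse gamma with
$$\kappa'=\kappa+d,\quad\xi'=\frac{\kappa\xi+d\bar y}{\kappa'},\quad\alpha'=\alpha+\frac d2,\quad\beta'=\beta+\frac\Sigma2+\frac{\kappa d(\bar y-\xi)^2}{2\kappa'}.$$
In particular, $\beta'$ lies between two positive constant multiples of $1+\bar y^2+\Sigma$.

Put $v=1/z_2$. Stirling's lower bound gives $(\beta'v)^{\alpha'}e^{-\beta'v}/\Gamma(\alpha')\le\sqrt{\alpha'}$. Taking the ratio of the two densities,
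$$\log\frac{d\pi^y}{d\pi}\le\frac12\log\frac{\kappa'\alpha'}{\kappa}+\frac\kappa2v(z_1-\xi)^2+\log\Gamma(\alpha)-\alpha\log(\beta v)+\beta v.$$
Under $\pi^y$, the variable $\sqrt{\kappa'v}\,(z_1-\xi')$ is standard normal and $\gamma=\beta'v$ is $\mathrm{Gamma}(\alpha',1)$. Also $|\xi'-\xi|\le|\bar y-\xi|$, $\|\gamma\|_4\le Cd$ and $\|\log_+(1/\gamma)\|_4\le C$. It follows that
$$\psi_m(y_{1:d})^{1/4}\le C\big(\log(1+d)+\log_+\beta'+B\big),\qquad B=\frac{d(1+\bar y^2)}{1+\bar y^2+\Sigma}\le d.\tag{19}$$

Now let the string be a window of data generated by any fixed labelled segmentation. We can write
$$Y_k=\xi_{m_k}+\omega_k\big(\kappa_{m_k}^{-1/2}e_k'+e_k\big),\qquad k=1,\ldots,d.$$
Each $\omega_k^{-2}$ is $\mathrm{Gamma}(\alpha,\beta)$ and each $e_k'$ is standard normal. The $e_k$ are independent standard normals, independent of $(\omega_{1:d},e'_{1:d})$. Put
$$\Xi=1+\max_{k\le d}\big(e_k^2+e_k'^2+\omega_k^{-2}+\log_+\omega_k\big).$$
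Every term in the maximum has an exponential tail, so a union bound gives $\|\Xi\|_8\le C\log(1+d)$. Moreover, $Y_k^2\le C\omega_k^2\Xi$, and hence $\log_+\beta'\le C(\log(1+d)+\Xi)$.

It remains to bound $B$. Choose a median $\omega$ among $\omega_1,\ldots,\omega_d$. Average $\bar Y^2\le2Y_k^2+2(Y_k-\bar Y)^2$ over the indices with $\omega_k\le\omega$, of which there are at least $d/2$. Since $1\le\omega^2\Xi$, we get $1+\bar Y^2\le C\omega^2\Xi+4\Sigma/d$. Therefore
$$B\le4+C\,\Xi\,d\omega^2/\Sigma.$$

Form $\lfloor d/4\rfloor$ disjoint pairs $(k,l)$ from the indices with $\omega_k\ge\omega$. Then $\Sigma\ge\frac12\sum_{(k,l)}(Y_k-Y_l)^2$. Given $(\omega_{1:d},e'_{1:d})$, these differences are independent normal variables with variances at least $2\omega^2$. Thus $\Sigma/\omega^2$ stochastically dominates a $\chi^2$ variable with $\lfloor d/4\rfloor$ degrees of freedom.

Since $\mathbb E(\chi_a^2)^{-8}=\prod_{j=1}^8(a-2j)^{-1}$ for $a>16$, we have $\|d\omega^2/\Sigma\|_8\le C$ for $d\ge68$. Hölder's inequality then gives $\|B\|_4\le C\log(1+d)$. For $d<68$ the same bound follows from $B\le d$. All the constants are uniform in the segmentation, so (19) yields $J_d\le C\log^4(1+d)$. □
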